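# Secure Sensor Design Against Undetected Infiltration: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sayin and Başar have proposed an algorithm, based on a semi-definite program (SDP), for designing linear memoryless sensors in a linear-quadratic-Gaussian system whose controller may have been infiltrated. Their main theorem asserts that the algorithm computes the optimal such sensor. We show by a two-stage, two-dimensional example that the theorem is false as stated. We then give a short, self-contained proof of a corrected theorem in the same model. The algorithm is optimal whenever the matrices $P_k$ that it extracts from the SDP solution are idempotent. In general, the SDP value is attained by a sensor with added Gaussian noise of covariance $P_k-P_k^2$, which recovers, for this model, a later result of the same authors. The proof uses only orthogonal decomposition and Gaussian conditioning.

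## I. Introduction

An attacker who takes over the controller of a cyber-physical system still depends on the sensors to learn the state. The designer can therefore limit the damage by choosing what the sensors disclose, at some cost to the legitimate controller. This is a dynamic problem of Bayesian persuasion [5].

In [4], Tamura has solved the single-stage Gaussian problem with quadratic costs, by bounding it with an SDP and attaining the bound with a linear signal. In [2], Sayin, Akyol, and Başar have introduced a multi-stage SDP. Their Theorem 4 states that it always has a solution described by symmetric idempotent matrices, which noiseless linear signals can realize. In [1], Sayin and Başar have reduced secure sensor design to this SDP. Invoking [2, Theorem 4], they conclude in their main result, Theorem 2, that their Algorithm 1 computes the optimal linear memoryless sensor. The closest work to our positive results is [3, Proposition 1], where the same authors have shown that signals with added noise realize every feasible point of the SDP.

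We ask how simply [1, Theorem 2] can be proved. **It cannot be proved at its stated strength, because it is false, as is the idempotency theorem on which it rests.** We know of no earlier counterexample. Our contributions are as follows:

- We obtain all controller reactions and the sensor's objective from one orthogonal decomposition (Theorem 1). This replaces the Riccati recursions of [1], [3] and the augmented states and block matrices of [1].
- We prove that Algorithm 1 is optimal whenever its matrices are in fact idempotent, and give two unconditional repairs: allowing sensor noise, or imposing idempotency as a constraint (Theorem 2). The argument needs no extreme points or pseudo-inverses.
- We give an instance satisfying all the hypotheses of [1] in which the SDP has a unique, non-idempotent solution and the algorithm's sensor is strictly worse than another linear sensor (Theorem 3).

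Our tools are classical. Splitting a control problem into deterministic problems along the innovations appears in the treatment of the separation principle in [6]. A signal that equals its own posterior mean is the Gaussian test channel of rate-distortion theory [7]. The SDP and its normalization come from [2], [4]. No result of [1]–[4] is assumed.

Sections II and III recall the model and the game. Section IV treats the controllers, and Section V the sensor. Section VI presents the counterexample, and Section VII concludes.

**Notations:** Random vectors are in bold, and $\mathbb N(0,\Sigma)$ is the centered Gaussian law. For a matrix $M$, $M'$ is its transpose and $M^{ij}$ its $(i,j)$ entry. We write $\|x\|_Q^2=x'Qx$ and $x_{[1,k]}=(x_1,\dots,x_k)$. The identity and zero matrices are $I$ and $O$, and $\succeq$ is the semi-definite order.

## II. Problem Formulation

The state $\mathbf x_k\in\mathbb R^m$, sensor output $\mathbf s_k\in\mathbb R^m$, and input $\mathbf u_k\in\mathbb R^r$ satisfy

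$$\mathbf x_{k+1}=A\mathbf x_k+B\mathbf u_k+\mathbf v_k,\qquad \mathbf s_k=L_k'\mathbf x_k+\boldsymbol\omega_k,\qquad \mathbf u_k=\gamma_k(\mathbf s_{[1,k]}) \tag{1}$$

for $k=1,\dots,n$, where each $\gamma_k$ is Borel measurable. The vectors $\mathbf x_1\sim\mathbb N(0,\Sigma_1)$, $\mathbf v_k\sim\mathbb N(0,\Sigma_v)$, and $\boldsymbol\omega_k\sim\mathbb N(0,\Theta_k)$ are mutually independent, and $\Sigma_1,\Sigma_v\succ O$.

A choice of $L_k\in\mathbb R^{m\times m}$ and $\Theta_k\succeq O$ for all $k$ is a *linear-plus-noise sensor*. It is a *linear sensor* if every $\Theta_k=O$. Only linear sensors are admitted in [1].

*Controller Objectives.* The friendly controller F minimizes

$$\mathbb E\sum_{k=1}^n\Big(\|\mathbf x_{k+1}\|_{Q_F}^2+\|\mathbf u_k\|_{R_F}^2\Big). \tag{2}$$

Let $\mathbf u_{F,k}$ denote its optimal input in the absence of an attack. Attacker $i$, taking over from F at stage $\kappa$, minimizes

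$$\mathbb E\sum_{k=\kappa}^n\Big(\|\mathbf x_{k+1}-z_i\|_{Q_i}^2+\lambda_i\|\mathbf x_{k+1}\|_{Q_F}^2+\|\mathbf u_k-\mathbf u_{F,k}\|_{R_i}^2\Big). \tag{3}$$

Here $Q_F,Q_i\succeq O$, $R_F,R_i\succ O$, $\lambda_i\ge0$, and $z_i\in\mathbb R^m$.

**Remark 1.** *The model of [1] also assumes that $A$ is non-singular, which we do not need. It includes a noisy observation of the input as well, which enters no strategy or cost.*

## III. Hierarchical Equilibrium Formulation

A *scenario* $\theta=(i,\kappa,T)$ specifies an attacker $i$, an infiltration time $\kappa$, and the last stage $T\le n$ before detection or the end of the horizon. The value $\kappa=n+1$ means that no attack occurs. These are the scenarios retained in [1, Remarks 3, 5, and 7]. Scenario $\theta$ has a known probability $\mu(\theta)$.

The sensor is announced first. The controllers then minimize (2) and (3), planning up to stage $n$ regardless of $T$. With $\mathbf x^\theta,\mathbf u^\theta$ denoting the resulting trajectory, the designer minimizes

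$$J=\sum_\theta\mu(\theta)\,\mathbb E\sum_{k=1}^{T}\Big(\|\mathbf x^\theta_{k+1}\|_{Q_F}^2+\|\mathbf u^\theta_k\|_{R_F}^2\Big). \tag{4}$$

## IV. Optimal Controller Reactions

### A. Decomposition Along the Innovations

Fix a sensor. Let $\mathbf x_k^o$ be the state under zero input, and let $\Sigma_k^o$ be its covariance. Let $\mathcal F_k$ be the $\sigma$-field generated by $\mathbf s_j^o=L_j'\mathbf x_j^o+\boldsymbol\omega_j$, $j\le k$, with $\mathcal F_0$ trivial.

Both $\mathbf x_k-\mathbf x_k^o$ and $\mathbf s_k-\mathbf s_k^o$ are functions of $\mathbf u_{[1,k-1]}$. By induction, $\mathbf s_{[1,k]}$ generates $\mathcal F_k$ under every control strategy. The admissible inputs are thus exactly the $(\mathcal F_k)$-adapted processes. Since $R_F,R_i\succ O$, only square-integrable ones need be considered.

Put $\hat{\mathbf x}_k=\mathbb E\{\mathbf x_k^o\mid\mathcal F_k\}$ and $H_k=\operatorname{cov}\hat{\mathbf x}_k$, with $\hat{\mathbf x}_0=0$. Define the mutually orthogonal projections

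$$\Delta_0=\mathbb E,\qquad \Delta_j=\mathbb E\{\cdot\mid\mathcal F_j\}-\mathbb E\{\cdot\mid\mathcal F_{j-1}\}\quad(1\le j\le n).$$

Because $\mathbf x_k-\mathbf x_k^o$ is $\mathcal F_{k-1}$-measurable, the innovation and the prediction error

$$\boldsymbol\nu_k:=\Delta_k\mathbf x_k=\hat{\mathbf x}_k-A\hat{\mathbf x}_{k-1},\qquad \mathbf e_k:=\mathbf x_k-\mathbb E\{\mathbf x_k\mid\mathcal F_{k-1}\}=\mathbf x_k^o-A\hat{\mathbf x}_{k-1}$$

do not depend on the input. Both are uncorrelated with $\hat{\mathbf x}_{k-1}$, so

$$\operatorname{cov}\boldsymbol\nu_k=H_k-AH_{k-1}A',\qquad \operatorname{cov}\mathbf e_k=\Sigma_k^o-AH_{k-1}A'. \tag{5}$$

We have the orthogonal expansions

$$\mathbf u_k=\sum_{j=0}^k\Delta_j\mathbf u_k,\qquad \mathbf x_{k+1}=\sum_{j=0}^k\Delta_j\mathbf x_{k+1}+\mathbf e_{k+1}. \tag{6}$$

Since $\mathbf v_k$ is centered and independent of $\mathcal F_k$, applying $\Delta_j$ to (1) gives

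$$\Delta_j\mathbf x_{k+1}=A\,\Delta_j\mathbf x_k+B\,\Delta_j\mathbf u_k\qquad(j\le k). \tag{7}$$

Hence component $j\ge1$ is a noise-free trajectory that starts from $\boldsymbol\nu_j$ at stage $j$.

### B. Friendly and Adversarial Reactions

For $j\ge1$, define *problem $j$* on the deterministic system $x_{k+1}=Ax_k+Bu_k$, $k\ge j$, started at $x_j=\xi$. First, F minimizes the terms $k\ge j$ of (2). The attacker keeps these inputs before $\kappa$, takes them as its reference $u_F$, and minimizes the terms $k\ge\max\{j,\kappa\}$ of (3) with $z_i=0$.

Both steps are strictly convex least-squares problems. The resulting inputs in scenario $\theta$ are therefore unique and linear in $\xi$, say $u_k^\theta=G^\theta_{k,j}\xi$. Along these trajectories, define the symmetric matrix $W_j$ by

$$\xi'W_j\xi=\sum_\theta\mu(\theta)\sum_{k=j}^{T}\Big(\|x^\theta_{k+1}\|_{Q_F}^2+\|u^\theta_k\|_{R_F}^2\Big),\qquad W_{n+1}=O. \tag{8}$$

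*Problem $0$* is problem $1$ with $\xi=0$ and with $z_i$ restored. Denote its solution by $\bar u_k^\theta$. None of these problems involves the sensor.

Now consider F first and then each attacker. By (6) and (7), up to input-independent terms in the $\mathbf e_{k+1}$, the controller's cost is the sum over $j=0,\dots,n$ of the expected cost of $\Delta_j\mathbf u$ in problem $j$, with $\xi=\boldsymbol\nu_j$ for $j\ge1$. The adapted input

$$\mathbf u_k^\theta=\bar u_k^\theta+\sum_{j=1}^kG^\theta_{k,j}\boldsymbol\nu_j \tag{9}$$

has components $\bar u_k^\theta$ and $G^\theta_{k,j}\boldsymbol\nu_j$. It therefore minimizes all these costs at once, at every sample point. Any optimal input must have the same components almost surely.

Applying the same expansion to (4), with $\pi_k:=\mu\{T\ge k\}$, gives

$$J=\text{const}+\sum_{k=1}^n\Big(\operatorname{tr}\{W_k\operatorname{cov}\boldsymbol\nu_k\}+\pi_k\operatorname{tr}\{Q_F\operatorname{cov}\mathbf e_{k+1}\}\Big).$$

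Substituting (5) completes the proof of the following theorem.

**Theorem 1.** *For every linear-plus-noise sensor, the optimal inputs are almost surely unique and are given by (9). Moreover,*

$$J=c+\sum_{k=1}^n\operatorname{tr}\{V_kH_k\},\qquad V_k=W_k-A'(W_{k+1}+\pi_kQ_F)A, \tag{10}$$

*where $c$ and the $V_k$ do not depend on the sensor.*

**Remark 2.** *The symmetric matrices $V_k$ of [1] are constructed to satisfy the first identity in (10) for all linear sensors. That identity determines them, so they coincide with ours. Indeed, the zero sensor determines $c$. Disclosing only $\ell'\mathbf x_k$, at the single stage $k$, gives $H_j=O$ for $j<k$ and $H_k=\Sigma_k^o\ell\ell'\Sigma_k^o/(\ell'\Sigma_k^o\ell)$. As $\ell\neq0$ varies, these span the symmetric matrices, which determines $V_n,\dots,V_1$ in turn.*

## V. Optimal Sensor Actions

Let $\mathcal S$ be the compact set of symmetric tuples $S_{[1,n]}$ with $\Sigma_k^o\succeq S_k\succeq AS_{k-1}A'$ for all $k$, where $S_0=O$. The SDP of [1], [2] is

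$$\min_{S\in\mathcal S}\ \sum_{k=1}^n\operatorname{tr}\{V_kS_k\}. \tag{11}$$

For $S\in\mathcal S$, define

$$D_k=\Sigma_k^o-AS_{k-1}A',\qquad N_k=S_k-AS_{k-1}A',\qquad P_k=D_k^{-1/2}N_kD_k^{-1/2}. \tag{12}$$

Each $D_k$ is positive definite, because

$$D_1=\Sigma_1,\qquad D_{k+1}=A(\Sigma_k^o-S_k)A'+\Sigma_v. \tag{13}$$

Given the earlier stages, $S_k$ and $P_k$ determine each other, and the $k$th constraint reads $O\preceq P_k\preceq I$. Let $\mathcal S_{\rm id}\subseteq\mathcal S$ be the subset on which $P_k^2=P_k$ for all $k$. It is compact and contains the zero tuple.

> **Algorithm 1** (from [1, Table I])
>
> 1. Compute the matrices $V_k$.
> 2. Find a minimizer $S$ of (11).
> 3. Form the $P_k$ by (12), which [1] asserts to be idempotent, and their eigendecompositions $P_k=U_k\Lambda_kU_k'$. Return the linear sensor $L_k=D_k^{-1/2}U_k\Lambda_k$.

**Theorem 2.** *In the model of Sections II and III, the following hold.*

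*(a) For every minimizer of (11), the sensor*

$$L_k=D_k^{-1/2}P_k,\qquad \Theta_k=P_k-P_k^2 \tag{14}$$

*attains the SDP value and is optimal among linear-plus-noise sensors.*

*(b) If the minimizer found in Step 2 lies in $\mathcal S_{\rm id}$, then Algorithm 1 returns an optimal linear sensor. Some linear sensor attains the SDP value if, and only if, (11) has a minimizer in $\mathcal S_{\rm id}$.*

*(c) If $\mathcal S$ is replaced by $\mathcal S_{\rm id}$ in Step 2, then Algorithm 1 always returns an optimal linear sensor.*

*Proof.* We show, stage by stage, that the tuple $H=H_{[1,n]}$ ranges exactly over $\mathcal S$ for linear-plus-noise sensors, and exactly over $\mathcal S_{\rm id}$ for linear sensors.

Fix the sensor before stage $k$, and evaluate (12) at $S=H$. By (5) and joint Gaussianity, $\mathbf w=D_k^{-1/2}\mathbf e_k$ is standard normal, and $(\mathbf w,\boldsymbol\omega_k)$ is independent of $\mathcal F_{k-1}$. Subtracting the known vector $L_k'A\hat{\mathbf x}_{k-1}$ from $\mathbf s_k^o$ leaves

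$$\mathbf y=M'\mathbf w+\boldsymbol\omega_k,\qquad M=D_k^{1/2}L_k.$$

Thus $\boldsymbol\nu_k=\mathbb E\{\mathbf e_k\mid\mathcal F_k\}=D_k^{1/2}\,\mathbb E\{\mathbf w\mid\mathbf y\}$, and (5) gives

$$P_k=\operatorname{cov}\mathbb E\{\mathbf w\mid\mathbf y\}.$$

This matrix lies between $O$ and $\operatorname{cov}\mathbf w=I$. If $\Theta_k=O$, then $\mathbb E\{\mathbf w\mid\mathbf y\}$ is the orthogonal projection of $\mathbf w$ onto the range of $M$, and $P_k$ is that projector.

Conversely, given $O\preceq P\preceq I$, take $M=P$ and $\Theta_k=P-P^2\succeq O$. Then

$$\mathbb E\{\mathbf y\mathbf y'\}=P=\mathbb E\{\mathbf w\mathbf y'\}.$$

So $\mathbf w-\mathbf y$ is independent of $\mathbf y$, whence $\mathbb E\{\mathbf w\mid\mathbf y\}=\mathbf y$ and $P_k=P$. By induction, (14) realizes any prescribed $S\in\mathcal S$.

On $\mathcal S_{\rm id}$ the noise in (14) vanishes. Since $U_k\Lambda_k=P_kU_k$, the output of the sensor in Step 3 is then $U_k'$ times the output of (14), and it carries the same information.

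Both ranges are therefore as claimed, with $\mathcal S$ realized by (14) and $\mathcal S_{\rm id}$ by Step 3. Parts (a)–(c) now follow from (10). $\square$

**Remark 3.** *That noisy sensors realize all of $\mathcal S$ is due to [3, Proposition 1]. The construction there uses two eigendecompositions per stage and also covers singular $D_k$, which do not arise here.*

**Remark 4.** *If $n=1$ or $m=1$, then (11) has a minimizer in $\mathcal S_{\rm id}$. For $n=1$, as in [4], let $P_1$ project onto the negative eigenspace of $\Sigma_1^{1/2}V_1\Sigma_1^{1/2}$. For $m=1$, the recursion $S_k=A^2S_{k-1}+P_k(\Sigma_k^o-A^2S_{k-1})$ makes the objective affine in each $P_k\in[0,1]$ separately, so its minimum is attained on $\{0,1\}^n$. A gap between the two sensor classes therefore requires $m,n\ge2$.*

## VI. A Counterexample

Take $n=m=2$, $r=1$, and one attacker, with

$$A=\begin{bmatrix}0&3\\1&-1\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad \Sigma_1=I,\quad \Sigma_v=\begin{bmatrix}2&1\\1&1\end{bmatrix},$$

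$$Q_F=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad R_F=2,\quad Q_1=\begin{bmatrix}1&2\\2&4\end{bmatrix},\quad R_1=1,\quad \lambda_1=0,\quad z_1=0.$$

With probability $1/2$ each, F or the attacker controls both stages, and there is no detection. In the notation of [1], this is $\delta=3$ and $N=1$. All hypotheses of [1] hold, including the non-singularity of $A$.

*The Objective.* We solve the deterministic problems of Section IV-B. At a state $(a,b)$, write the input as $u=-b+d$. The next state is $(2b+d,\ a-b)$, and the stage costs are

$$6b^2+3d^2\ \text{ for F},\qquad (2a+d)^2+(u-u_F)^2\ \text{ for the attacker}.$$

No input affects the second coordinate at stages 1 and 2. Hence F chooses $d=0$, and $u-u_F=d$.

Starting from $\xi=(a,b)$ at stage 2, the attacker chooses $d=-a$ and pays $2a^2$. Starting from $\xi$ at stage 1, it therefore minimizes

$$(2a+d_1)^2+d_1^2+2(2b+d_1)^2,$$

which gives $d_1=-a/2-b$ and then $d_2=a/2-b$. By (8),

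$$\xi'W_2\xi=\tfrac32a^2+6b^2,\qquad \xi'W_1\xi=\tfrac34a^2+9b^2+6(a-b)^2.$$

Since $A\xi=(3b,\ a-b)$, (10) yields

$$V_1=\tfrac34\operatorname{diag}(1,-18),\qquad V_2=\tfrac34\operatorname{diag}(2,-4).$$

Put $E=\Sigma_2^o-S_2=D_2-N_2$. We have $P_1=S_1$ and $N_2^{11}=S_2^{11}-9S_1^{22}$. Up to an additive constant, the objective of (11) is therefore $\frac34f$, where

$$f=P_1^{11}+2N_2^{11}+4E^{22}. \tag{15}$$

**Theorem 3.** *In this instance, (11) has a unique minimizer, and its matrix $P_1=\operatorname{diag}(0,2/3)$ is not idempotent. No linear sensor attains the SDP value. If Step 3 of Algorithm 1 is carried out regardless, the returned sensor is not optimal among linear sensors.*

*Proof.* On $\mathcal S$, the matrices $P_1$, $N_2$, and $E$ are positive semi-definite, so $f\ge0$. Equality holds exactly when they have the forms

$$P_1=\operatorname{diag}(0,p),\qquad N_2=\operatorname{diag}(0,\ast),\qquad E=\operatorname{diag}(\ast,0).$$

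In that case $D_2=N_2+E$ is diagonal. On the other hand, for $P_1=\operatorname{diag}(0,p)$, (13) gives

$$D_2=\begin{bmatrix}11-9p&3p-2\\3p-2&3-p\end{bmatrix}. \tag{16}$$

This forces $p=2/3$, $N_2=\operatorname{diag}(0,7/3)$, and $E=\operatorname{diag}(5,0)$. That point is feasible, so it is the unique minimizer, and it has $P_2=\operatorname{diag}(0,1)$. By Theorem 2(b), no linear sensor attains its value.

We now compare two linear sensors by evaluating $f$ at their own tuples $H$. Whenever stage 2 discloses exactly the second coordinate, Gaussian conditioning gives

$$E^{22}=0,\qquad N_2^{11}=(D_2^{12})^2/D_2^{22}.$$

The sensor of Step 3 discloses a non-zero multiple of the second coordinate at both stages. It therefore realizes $p=1$ in (16), and

$$f=0+2\cdot\tfrac12=1.$$

Consider instead the sensor that discloses $[\,1\ \ 3\,]\mathbf x_1$ and then the second coordinate of $\mathbf x_2$. It has

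$$P_1=\frac1{10}\begin{bmatrix}1&3\\3&9\end{bmatrix},\qquad D_2=\frac1{10}\begin{bmatrix}29&-2\\-2&26\end{bmatrix},\qquad f=\frac1{10}+\frac2{65}=\frac{17}{130}<1.$$

By (10), its cost is strictly smaller. $\square$

The example has a simple interpretation. At stage 2, the designer wants to reveal the second coordinate and nothing new about the first. This requires their prediction errors to be uncorrelated. By (16), silence at stage 1 leaves a negative correlation, while exact disclosure of the second coordinate leaves a positive one. A noisy disclosure of that coordinate makes the correlation zero.

**Remark 5.** *Rounding the eigenvalues of $P_1$ to $0$ or $1$ does not repair the algorithm, even if stage 2 is then re-optimized. If the rounded matrix has $P_1^{11}=1$, then $f\ge1$. Otherwise $p\in\{0,1\}$ in (16). Since $D_2=N_2+E$ with $N_2,E\succeq O$, the Cauchy–Schwarz inequality gives*

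$$(D_2^{12})^2\le\Big(\sqrt{N_2^{11}D_2^{22}}+\sqrt{E^{22}D_2^{11}}\Big)^2\le f\cdot\Big(\tfrac12D_2^{22}+\tfrac14D_2^{11}\Big).$$

*So $f\ge16/17$ for $p=0$, and $f\ge2/3$ for $p=1$. Both exceed $17/130$.*

**Remark 6.** *The error is inherited from [2, Theorem 4], which this example also contradicts. The proof there tests $S_{n-1}$ for extremality after substituting for $S_n$ its expression in $S_{n-1}$ and $P_n$. This makes the constraint $S_n\succeq AS_{n-1}A'$ disappear, whereas the test requires $S_n$ to stay fixed. In our example the minimizer has $S_2^{11}=6$, and the lost constraint imposes $9p\le6$.*

## VII. Conclusion

Theorem 2 of [1] does not hold as stated. Its algorithm is correct whenever the computed matrices $P_k$ are idempotent, and in general its SDP gives the exact value for linear-plus-noise sensors. Both facts follow from a decomposition along the innovations and one Gaussian covariance calculation.

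An optimal noiseless sensor always exists and is obtained by minimizing over $\mathcal S_{\rm id}$. That problem is not convex, and we have not given an efficient algorithm for it.

## References

Theorem and proposition numbers refer to the arXiv versions.

[1] M. O. Sayin and T. Başar, "Secure sensor design against undetected infiltration: Minimum impact-minimum damage," arXiv:1801.01630, 2018.

[2] M. O. Sayin, E. Akyol, and T. Başar, "Hierarchical multistage Gaussian signaling games in noncooperative communication and control systems," *Automatica*, vol. 107, 2019; arXiv:1609.09448.

[3] M. O. Sayin and T. Başar, "Persuasion-based robust sensor design against attackers with unknown control objectives," *IEEE Trans. Autom. Control*, vol. 66, 2021; arXiv:1901.10618.

[4] W. Tamura, "A theory of multidimensional information disclosure," GCOE Discussion Paper 238, Osaka University, 2012.

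[5] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *Amer. Econ. Rev.*, vol. 101, 2011.

[6] T. T. Georgiou and A. Lindquist, "The separation principle in stochastic control, redux," *IEEE Trans. Autom. Control*, vol. 58, 2013; arXiv:1103.3005.

[7] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006, ch. 10.
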